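# Can I Reuse What I Saw There? Sharp Planning Loss Bounds for Affordances with Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Affordances let an agent model only the actions that achieve their intents, and they invite it to reuse experience across states. Khetarpal et al. (2020) bounded the loss of planning with such a partial model. Their argument tolerates dependent data, but it is loose in the horizon, the policy class and the intent error. The optimal bound of Zurek and Chen (2026) requires independent data at different states. We prove one bound that, up to a universal constant, implies both. With horizon $H$, $N$ affordable pairs and $n$ samples per pair, certainty-equivalent planning loses $O\big(\sqrt{H^3\log(N/\delta)/n}\,(1+H\theta)\big)$ under any dependence between pairs. The parameter $\theta\le 1$ is small if the policy class is small, or the intents are accurate and have few outcomes, or the dependence is local. For large affordance sets, we show that no planner can improve the dependence on the intents. We also show that the policy-class term is sharp for certainty equivalence.

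## 1. Introduction

A person who has slipped on one patch of ice does not need to test every other patch. An action tends to have similar effects wherever it is feasible, so one observation informs many predictions. The errors in those predictions are then correlated, and a planner may be misled by them.

Khetarpal et al. (2020) formalized feasibility in reinforcement learning (RL) through *intents* and *affordances*. Their main result, Theorem 2, bounds the loss of planning with a learned partial model by

$$2H^2\left(2\gamma\epsilon+\sqrt{\frac1{2n}\log\frac{2N|\Pi|}{\delta}}\right),\tag{1}$$

where $\epsilon$ is the intent error and $\Pi$ is a policy class. The proof treats each state-action pair separately, so it permits any dependence between pairs. For independent data, Zurek and Chen (2026) obtained the minimax rate $\sqrt{H^3\log(N/\delta)/n}$. Their analysis, like the leave-one-out arguments before it, relies on that independence.

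In this paper we determine what dependence costs. We describe the data model (Sec. 3) and observe that dependence does not harm value estimation (Sec. 4). We then bound the planning loss (Sec. 5). Whenever (1) is nontrivial, our bound attains the independent-data rate without assuming independence. Finally, we show that the additional factor in our bound cannot be avoided (Sec. 6).

## 2. Background

Let $M=\langle\mathcal S,\mathcal A,r,P,\gamma\rangle$ be a finite Markov decision process (MDP), and let $H=1/(1-\gamma)$. Rewards are known and lie in $[0,1]$. For rewards in $[0,R_{\max}]$, all bounds scale by $R_{\max}$.

For a pair $z=(s,a)$, we write $P_z$ for the next-state distribution and $P_zf$ for the mean of $f$ under it. A policy $\pi$ has transition matrix $P_\pi$ and value $V^\pi=G_\pi r_\pi$, where $G_\pi=(I-\gamma P_\pi)^{-1}$. All unmarked norms are sup norms. The letters $c,C$ denote positive universal constants that may change between lines.

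## 3. Affordances and Dependent Data

**Definition 1** (Intents and affordances; Khetarpal et al., 2020). *An intent assigns a target distribution $I_a(s)$ to action $a$ at state $s$. An affordance of degree $\epsilon$ is a set $\mathcal{AF}\subseteq\mathcal S\times\mathcal A$ on which $I_a(s)$ and $P_{s,a}$ are within total variation distance $\epsilon$.*

The affordance is fixed in advance and offers at least one action at each state. Put $N=|\mathcal{AF}|$ and $L=\log(eN/\delta)$. Let $b$ bound the number of *outcomes*, meaning the support size, of each $I_a(s)$ on $\mathcal{AF}$.

**Definition 2** (Admissible data). *Data are admissible if, for each $z\in\mathcal{AF}$, the $n$ next states recorded at $z$ have law $P_z^{\otimes n}$. The joint law across pairs is arbitrary.*

**Definition 3** (Dependence range). *The data have range $g$ if each state $s$ lies in a set $\mathcal B(s)$ of at most $g$ states such that the sample at each pair $(s,a)$ is independent of the collection of all samples at states outside $\mathcal B(s)$.*

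Independent data have range $1$, and all data have range $|\mathcal S|$.

Let $\hat P_z$ be the empirical distribution at $z$. Hats denote quantities in the resulting partial model. The certainty-equivalence (CE) policy $\hat\pi$ is any deterministic optimal policy of that model.

Let $\Pi$ be any fixed set of deterministic affordable policies that contains $\hat\pi$ almost surely. The deterministic affordable members of the class in (1) form one such set. With $V^*$ the optimal value among affordable policies, define

$$\operatorname{Loss}(\pi)=\|V^*-V^\pi\|.$$

If an optimal policy of $M$ is affordable, this is the loss against the unrestricted optimum $V_M^*$. Otherwise one adds $\|V_M^*-V^*\|$, which every affordable policy loses.

**Illustration.** Consider a grid world in which each action, wherever it is affordable, produces one of five displacements with the same unknown probabilities. An agent can record $n$ displacements per action and reuse them at every cell. These data are admissible and highly dependent. They cost $n|\mathcal A|$ transitions, whereas independent data cost $nN$.

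## 4. Value Error Analysis

Define the action gaps $\Delta(s,a)=V^*(s)-r(s,a)-\gamma P_{s,a}V^*$, which are nonnegative on $\mathcal{AF}$. Then $V^*-V^\pi=G_\pi\Delta_\pi$.

**Theorem 1.** *Let $x=\log(8N/\delta)$ and $\alpha=6\sqrt{H^3x/n}$, and suppose $n\ge64Hx$. For admissible data, with probability at least $1-\delta/2$,*

$$\|\hat V^*-V^*\|\le\alpha\qquad\text{and}\qquad\|\hat G_{\hat\pi}\Delta_{\hat\pi}\|\le2\alpha.$$

Appendix A.1 gives the proof, which is a variant of the argument of Azar et al. (2013). The second inequality says that the mistakes of $\hat\pi$ add up to little along trajectories of the *learned* model. The main difficulty is to transfer this statement to real trajectories.

## 5. Planning Loss Bound

The following is our main result.

**Theorem 2.** *Let $\gamma,\delta\in(0,1)$ and $n\ge1$. For admissible data of range $g$, with probability at least $1-\delta$,*

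$$\operatorname{Loss}(\hat\pi)\le C\sqrt{\frac{H^3L}{n}}\,(1+H\theta),\qquad 
\theta=\min\left\{1,\ \frac{\log|\Pi|}{n},\ \epsilon+\frac bn,\ \frac{(g-1)\log(3H)}{n}\right\}.$$

The proof appears in Appendix A.2. The planner does not need to know $\theta$ or the intents. The theorem has three consequences.

1. **It improves (1).** If (1) is below the trivial bound $H$, then $n\ge2H^2\log|\Pi|$, so $H\theta\le1$. The estimation term improves by a factor of order $\sqrt{H(1+\log|\Pi|/L)}$. The additive intent error also disappears.
2. **It contains the optimal independent-data rate.** For $g=1$ we have $\theta=0$, which gives the rate of Zurek and Chen (2026).
3. **Good intents can replace independence.** If $\epsilon\le1/H$ and $n\ge Hb$, that same rate holds under every dependence. In the illustration, taking the true displacement laws as intents gives this rate from only $n|\mathcal A|$ transitions. In any MDP, taking $I_a(s)=P_{s,a}$ shows that $n\ge H|\mathcal S|$ suffices.

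**Remark 1.** The proof of (1) treats the samples as drawn from the intents. In that case Theorem 2 holds with $\epsilon$ removed from $\theta$ and $2\gamma\epsilon H^2$ added to the bound. To see this, apply the theorem to the MDP $M_{\mathcal I}$ whose transitions are the intents. For every affordable $\pi$,

$$\|V^\pi_M-V^\pi_{M_{\mathcal I}}\|=\|\gamma G_\pi(P_\pi-P_{\mathcal I,\pi})V^\pi_{M_{\mathcal I}}\|\le\gamma\epsilon H^2.$$

## 6. Lower Bounds

A *planner* is any possibly randomized map from $\mathcal S,\mathcal{AF},r,\gamma$ and the data to an affordable stationary policy. The policy may itself be randomized.

**Theorem 3.** *Let $\gamma\ge1/2$, $\delta\le1/4$, $n\ge1$, $b\ge3$ and $\epsilon\in[0,1]$. Put $\theta=\min\{1,\epsilon+b/n\}$, and let $N\ge C(1+nH\theta^2)^2$. For every planner there are an MDP, an affordance of size $N$ and degree $\epsilon$ whose intents have at most $b$ outcomes, and admissible data such that, with probability greater than $\delta$,*

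$$\operatorname{Loss}\ge c\min\left\{H,\ \sqrt{\frac{H^3L}{n}}\,(1+H\theta)\right\}.$$

Theorems 2 and 3 determine the minimax loss of this class up to constants, and CE attains it. For example, take $\epsilon=0$, a target loss $t\le cH$, and $N$ large enough for Theorem 3. The necessary and sufficient sample size per pair then has order

$$\frac{H^3L}{t^2}+\min\left\{\frac{H^5L}{t^2},\ \Big(\frac{H^5b^2L}{t^2}\Big)^{1/3}\right\}.$$

Under dependence, finding a good policy can therefore require $H^2$ times as many samples as estimating the optimal value.

The remaining entries of $\theta$ are also needed for CE.

**Theorem 4.** *Let $\gamma\ge1/2$, $\delta\le c$, $\ell=\log(1/\delta)$ and $n\ge H\ell$. For every integer $k\in[n/H,n]$ there are an MDP with $2k+1$ states and at most two actions per state, and admissible data, such that with probability at least $2\delta$ every CE policy satisfies*

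$$\operatorname{Loss}(\hat\pi)\ge c\min\left\{H,\ \sqrt{\frac{H^3\ell}{n}}\cdot\frac{Hk}{n}\right\}.$$

Here $\log|\Pi|\le2k$ and $g-1\le2k$. Also $L\le3\ell$ when $\delta\le1/N$. In that range, the policy-class entry of $\theta$ is sharp up to a constant, and the dependence-range entry is sharp up to $\log(3H)$. Both lower bounds are proved in Appendix A.3.

## 7. Related Work

Policy-class bounds on planning loss originate with Jiang et al. (2015). Khetarpal et al. (2020) adapted them to affordances, and Khetarpal et al. (2021) extended them to options. We borrow from Jiang et al. the idea of a shorter horizon, although we use it only in the analysis.

Azar et al. (2013) used total-variance arguments to estimate optimal values at rate $\sqrt{H^3L/n}$. Their policy guarantee attains this rate when $n\gtrsim H^2|\mathcal S|L$. Combining value accuracy with the greedy-policy bound of Singh and Yee (1994) gives $\sqrt{H^5L/n}$, so the entry $\theta=1$ of our upper bound is classical. Theorem 3 shows that it can be optimal.

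For independent data, Agarwal et al. (2020) introduced absorbing MDPs to enlarge the range of $n$. Li et al. (2020) and Zurek and Chen (2024) covered the full range up to logarithms. Zurek and Chen (2026), the closest work, proved the bound $37\sqrt{H^3\log(16N/\delta)/n}$ and a matching lower bound. They use monotonicity to avoid a covering argument. Our treatment of the range $g$ builds on both the absorbing construction and this use of monotonicity.

Our localization lemma is a standard argument in the style of Bartlett et al. (2005). States with a slow exit, which appear in our lower bounds, are also standard (Azar et al., 2013).

## 8. Discussion and Future Work

Dependence multiplies the optimal planning loss by at most order $1+H\theta$, and accurate intents with few outcomes keep this factor bounded. For independent data we recover the known optimal rate and do not improve its constant.

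Several questions remain. Theorem 3 concerns large affordance sets, stationary policies and worst-case dependence, so particular ways of sharing data may be easier. Theorem 4 concerns CE only, and another planner might depend more mildly on $|\Pi|$ or $g$. We also do not know whether the factor $\log(3H)$ is necessary.

## References

- Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Bartlett, P., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Annals of Statistics*, 2005.
- Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*, 2002.
- Jiang, N., Kulesza, A., Singh, S., and Lewis, R. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.
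- Khetarpal, K., Ahmed, Z., Comanici, G., Abel, D., and Precup, D. What can I do here? A theory of affordances in reinforcement learning. *ICML*, 2020.
- Khetarpal, K., Ahmed, Z., Comanici, G., and Precup, D. Temporally abstract partial models. arXiv:2108.03213, 2021.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
- Singh, S. and Yee, R. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 1994.
- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Zurek, M. and Chen, Y. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616, 2024.
- Zurek, M. and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

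## A. Appendix

Write $V=V^*$ and $E=\hat V^*-V$. For $z=(s,a)$, define

$$\xi(z)=\gamma(\hat P_z-P_z)V,\qquad \Gamma_zf=P_z\big(f-f(s)\big)^2.$$

The quantity $\hat\Gamma_zf$ is defined in the same way with $\hat P_z$. Products, absolute values and inequalities of vectors are entrywise.

### A.1 Proof of the Value Error Bound

**Lemma 1.** *Let $T$ be a stochastic matrix, $\beta\in[0,1)$, $R=(I-\beta T)^{-1}$, and $\Gamma f(s)=T_s(f-f(s))^2$. Then*

$$\beta R\,\Gamma f\le2\|f\|\,R|f-\beta Tf|.$$

*Proof.* Put $d=f-\beta Tf$. Expanding the square gives

$$\beta\Gamma f=-(I-\beta T)f^2-(1-\beta)f^2+2fd.$$

After applying $R$, the first two terms on the right are nonpositive. ∎

**Lemma 2.** *Fix $z$, a function with $|f|\le B$, and $\lambda\in(0,1/2]$. For either choice of $Q\in\{P_z,\hat P_z\}$, with probability at least $1-2e^{-y}$,*

$$|(\hat P_z-P_z)f|\le\frac{\lambda}{B}Qf^2+\frac{By}{\lambda n}.$$

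*Proof.* Let $Y=\pm\lambda f(X)/B$ with $X\sim P_z$. Since $|Y|\le1/2$, we have $e^Y\le1+Y+Y^2$ and $e^{Y-Y^2}\le1+Y$. Hence $e^{Y-\mathbb EY-\mathbb EY^2}$ and $e^{Y-\mathbb EY-Y^2}$ both have mean at most one. Multiply over the $n$ samples and apply Markov's inequality. ∎

*Proof of Theorem 1.* Set $\lambda=\sqrt{Hx/n}\le1/8$, so that $\alpha=6\lambda H$. Apply Lemma 2 to $V-V(s)$ with $B=H$ and $y=x$. On an event $\mathcal E$ of probability at least $1-\delta/2$, every affordable pair satisfies

$$|\xi(z)|\le\frac{\lambda\gamma}{H}\min\{\Gamma_zV,\hat\Gamma_zV\}+\lambda.$$

Work on $\mathcal E$, and let $\pi$ be any deterministic affordable policy. Since $V-\gamma P_\pi V=r_\pi+\Delta_\pi\ge0$, Lemma 1 gives $\gamma G_\pi\Gamma_\pi V\le2H^2$. Therefore

$$\big\|G_\pi|\xi_\pi|\big\|\le3\lambda H=\alpha/2.\tag{2}$$

Next put $u=\|\hat G_\pi|\xi_\pi|\|$. We have $V-\gamma\hat P_\pi V=r_\pi+\Delta_\pi-\xi_\pi$. Consequently $\hat G_\pi(r_\pi+\Delta_\pi)\le H+u$, and $\hat G_\pi|V-\gamma\hat P_\pi V|\le H+2u$. Lemma 1 now gives

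$$u\le2\lambda(H+2u)+\lambda H,$$

so $u\le\alpha$. Moreover,

$$V-\hat V^\pi=\hat G_\pi(\Delta_\pi-\xi_\pi).\tag{3}$$

Taking $\pi=\hat\pi$ in (3) gives $E\le\alpha$. Taking an optimal affordable policy, for which $\Delta_\pi=0$, gives $E\ge-\alpha$. Finally, $\hat G_{\hat\pi}\Delta_{\hat\pi}=-E+\hat G_{\hat\pi}\xi_{\hat\pi}\le2\alpha$. ∎

### A.2 Proof of the Planning Loss Bound

We have $L\le x\le3L$. If $n<64Hx$, Theorem 2 follows from $\operatorname{Loss}\le H$. We may therefore assume $Hx/n\le1/64$.

For each entry $\theta'$ of the minimum, we prove that $\operatorname{Loss}(\hat\pi)\le C\alpha(1+H\theta')$ on $\mathcal E$, outside a further event of probability at most $\delta/2$. The minimizing entry is deterministic, so this proves the theorem.

**The entry $1$.** Theorem 1 gives $\Delta_{\hat\pi}\le\hat G_{\hat\pi}\Delta_{\hat\pi}\le2\alpha$. Thus $\operatorname{Loss}(\hat\pi)\le2H\alpha$.

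**The policy-class entry.** We compare the two models over a horizon short enough to handle all of $\Pi$. Put

$$y=\log(4N|\Pi|/\delta),\qquad h=\min\{H,n/(16y)\}.$$

We claim that $\operatorname{Loss}(\hat\pi)\le8\alpha H/h$. This suffices, because $H/h\le1+16H(x+\log|\Pi|)/n$.

If $h<1$, the claim follows from the previous case. Otherwise let $\beta=1-1/h\le\gamma$. For each $\pi\in\Pi$, define

$$f=(I-\beta P_\pi)^{-1}\Delta_\pi,\qquad B=\|f\|,\qquad\zeta=\beta(P_\pi-\hat P_\pi)f.$$

Policies with $B=0$ have no loss, so assume $B>0$. The function $f$ is nonnegative and does not depend on the data. Apply Lemma 2 to $f-f(s)$ with $\lambda=1/4$. With probability at least $1-\delta/2$, for all these policies and all states,

$$|\zeta|\le\frac{\beta\hat\Gamma_\pi f}{4B}+\frac{B}{4h}.$$

Let $R=(I-\beta\hat P_\pi)^{-1}$, $w=\|R\Delta_\pi\|$ and $u=\|R|\zeta|\|$. The identity $f-\beta\hat P_\pi f=\Delta_\pi+\zeta$ gives $B\le w+u$. Together with Lemma 1, it also gives $u\le(w+u)/2+B/4$. Hence $B\le4w$.

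For $\pi=\hat\pi$ we have $w\le2\alpha$, since $\beta\le\gamma$ and $\Delta\ge0$. Finally,

$$G_\pi\Delta_\pi=f+(\gamma-\beta)G_\pi P_\pi f,$$

whose norm is at most $BH/h$. This proves the claim.

The other two entries require two further lemmas.

**Lemma 3.** *Suppose that $\mathcal E$ holds and that, for some $y\ge0$ and all $z\in\mathcal{AF}$,*

$$|(\hat P_z-P_z)E|\le\frac{\Gamma_zE}{8\alpha}+\alpha y.\tag{4}$$

*Then $\operatorname{Loss}(\hat\pi)\le\alpha(3+2Hy)$.*

*Proof.* Omit the subscript $\hat\pi$. Put $\zeta=\gamma(\hat P-P)E$ and $u=\|G|\zeta|\|$. By (3),

$$E-\gamma PE=\xi+\zeta-\Delta.$$

Using (2), we obtain $G\Delta=G\xi+G\zeta-E\le3\alpha/2+u$. It follows that $G|E-\gamma PE|\le2\alpha+2u$. Lemma 1 and (4) then give

$$u\le\tfrac14(2\alpha+2u)+\alpha Hy.$$

Thus $u\le\alpha+2\alpha Hy$, and the bound on $G\Delta$ follows. ∎

**Lemma 4.** *Fix $z$ and a class $\mathcal F\subseteq[-1,1]^{\mathcal S}$. Let*

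$$Y(\rho)=\sup\{|(\hat P_z-P_z)f|:f\in\mathcal F,\ P_zf^2\le\rho\},$$

*with $\sup\emptyset=0$. Suppose $\mathbb EY(\rho)\le\sqrt{\rho y}+y$ for all $\rho>0$. Then for $x'\ge1$, with probability at least $1-2e^{-x'}$,*

$$|(\hat P_z-P_z)f|\le\tfrac18P_zf^2+648\,(y+x'/n)\qquad\text{for all }f\in\mathcal F.$$

*If $\mathcal F\subseteq[0,1]^{\mathcal S}$ is totally ordered pointwise, the hypothesis holds with $y=C/n$.*

*Proof.* Bousquet's (2002) inequality, followed by the arithmetic-geometric mean inequality, gives

$$\Pr\left[Y(\rho)>2\mathbb EY(\rho)+\sqrt{2\rho u/n}+3u/n\right]\le e^{-u}.$$

Put $t=y+x'/n$. Apply this with $\rho=72^2jt$ and $u=jx'$ for each integer $j\ge1$. Outside an event of probability at most $2e^{-x'}$, we get $Y(72^2jt)\le648jt$ for all $j$. For a given $f$, choose $j=1+\lfloor P_zf^2/(72^2t)\rfloor$.

For the last assertion, we use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a class with envelope $F$, it states that

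$$\mathbb E\sup_f|(\hat P_z-P_z)f|\le C\sqrt{\frac{P_zF^2}{n}}\ \sup_Q\int_0^1\sqrt{1+\log\mathcal N_Q(\tau)}\,d\tau.$$

Here $\mathcal N_Q(\tau)$ is the $L_2(Q)$ covering number at radius $\tau\sqrt{QF^2}$.

The subclass with $P_zf^2\le\rho$ is totally ordered, so its pointwise supremum satisfies $P_zF^2\le\rho$. Also, $0\le f\le f'$ implies $Q(f'-f)^2\le Qf'^2-Qf^2$. Grouping functions by the value of $Qf^2$ therefore gives $\mathcal N_Q(\tau)\le1+\tau^{-2}$. The integral is bounded by a universal constant. ∎

**The intent entry.** Fix $z$, and let $\mathcal O$ be the set of intended outcomes with positive $P_z$-probability. Then $|\mathcal O|\le b$ and $P_z(\mathcal O^c)\le\epsilon$. For $|f|\le1$, Cauchy–Schwarz gives

$$|(\hat P_z-P_z)f|\le\sqrt{P_zf^2\sum_{s'\in\mathcal O}\frac{(\hat P_z(s')-P_z(s'))^2}{P_z(s')}}+\hat P_z(\mathcal O^c)+P_z(\mathcal O^c).$$

The sum has expectation at most $b/n$. Thus Lemma 4 applies to all of $[-1,1]^{\mathcal S}$ with $y=b/n+2\epsilon$.

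Take $x'=x$ and a union bound over pairs. On $\mathcal E$ we may substitute $f=(E-E(s))/(2\alpha)$. This proves (4) with $y=C(\epsilon+b/n+x/n)$, and Lemma 3 finishes the case.

**The dependence-range entry.** Fix $z=(s,a)$ and write $\mathcal B=\mathcal B(s)$. For $w\in\mathbb R^{\mathcal B}$, let $F_w$ be the unique solution of

$$F_w(s')=\begin{cases}V(s')+w(s'),&s'\in\mathcal B,\\ \max_{a':(s',a')\in\mathcal{AF}}\big[r(s',a')+\gamma\hat P_{s',a'}F_w\big],&s'\notin\mathcal B.\end{cases}$$

This family depends only on samples outside $\mathcal B$, and $F_{E|_{\mathcal B}}=\hat V^*$. Value iteration shows that, for any scalar $d\ge0$,

$$w\le w'\le w+d\quad\Longrightarrow\quad F_w\le F_{w'}\le F_w+d.\tag{5}$$

In particular, $w\mapsto F_w$ is $1$-Lipschitz in the sup norm.

Restrict every coordinate except $w(s)$ to the multiples of $\alpha/H$ in $[-\alpha,\alpha]$. There are at most $(3H)^{g-1}$ choices. Let $f_w$ be $(F_w-V-w(s))/(2\alpha)$, clipped to $[-1,1]$. For each grid choice, (5) shows that $f_w$ is pointwise nonincreasing in $w(s)$. As $w(s)$ varies, its positive parts therefore form a totally ordered class, and so do its negative parts.

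Condition on the samples outside $\mathcal B$. The sample at $z$ keeps its law. Apply Lemma 4 to each of these classes with $x'=x+(g-1)\log(3H)$. The total failure probability over all classes and pairs is at most $4Ne^{-x}=\delta/2$. Outside this event, adding the bounds for the two parts gives

$$|(\hat P_z-P_z)f_w|\le\tfrac18P_zf_w^2+Cx'/n.$$

On $\mathcal E$, set $w(s)=E(s)$ and round the other coordinates of $E|_{\mathcal B}$ toward zero onto the grid. Then $\|2\alpha f_w-(E-E(s))\|\le\alpha/H$. Consequently $4\alpha^2P_zf_w^2\le2\Gamma_zE+2\alpha^2/H^2$, and

$$|(\hat P_z-P_z)E|\le\frac{\Gamma_zE}{8\alpha}+\alpha\Big(\frac3H+\frac{Cx'}n\Big).$$

Lemma 3 completes the proof of Theorem 2. ∎

### A.3 Proofs of the Lower Bounds

Both proofs plant misleading data while preserving the law of each pair's sample.

**Lemma 5.** *Consider $K$ disjoint MDP components. Suppose each has a joint data law whose marginals satisfy $Q_z\le\Lambda P_z^{\otimes n}$. If $0<\tau<1$ and $\tau\Lambda\le K$, the following procedure gives admissible data. With probability $\tau$, choose one component uniformly and plant data from its joint law. Draw the sample at every remaining pair independently from*

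$$\frac{P_z^{\otimes n}-(\tau/K)Q_z}{1-\tau/K}.$$

*Proof.* The displayed measure is nonnegative and has mass one. Each pair receives planted data with probability $\tau/K$, so its marginal is $P_z^{\otimes n}$. ∎

#### A.3.1 Proof of Theorem 3

We build two components $M_\omega$, $\omega=\pm1$, such that every policy is poor in at least one. We then plant data that conceal $\omega$.

**Step 1: common structure.** Each component has an absorbing goal with reward one and an absorbing pit with reward zero. Each of these has one action. The other states, called *inner*, have reward zero and actions $a=\pm1$. All these actions are affordable.

Put $p=1/(4H)$. A transition from an inner state has one of four *kinds*:

- it enters the goal with probability $p\mu$;
- it enters the pit with probability $p(1-\mu)$;
- it moves with probability $q$;
- otherwise it stays.

Let $\nu_\mu$ be the law of $n$ independent kinds. Suppose $\mu_0,\mu_+,\mu_-\in[1/4,3/4]$, $|\mu_\pm-\mu_0|\le\eta\le\sqrt{HL/(6n)}$, and $v\ge2nq$. Under $\nu_{\mu_0}$, each ratio $\nu_{\mu_0}/\nu_{\mu_\pm}$ has mean

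$$\Big(1+\frac{p(\mu_0-\mu_\pm)^2}{\mu_\pm(1-\mu_\pm)}\Big)^n\le e^{6np\eta^2}\le e^{L/4}.$$

By Markov's inequality, with probability at least $1/4$ both ratios are at most $8e^{L/4}$ and there are at most $v$ moves. Conditioning on this event gives a single law $\tilde\nu$, with at most $v$ moves, such that

$$\tilde\nu\le\Lambda\nu_{\mu_+},\qquad\tilde\nu\le\Lambda\nu_{\mu_-},\qquad\Lambda=32e^{L/4}.\tag{6}$$

**Step 2: the case $H\theta<6$ or $n\le4H$.** Use one inner state, with

$$q=0,\qquad\mu=\tfrac12+\omega a\eta,\qquad\eta=\min\{1/4,\sqrt{HL/(6n)}\}.$$

Take the true transitions as intents. They have at most three outcomes. The losses of any policy in $M_+$ and $M_-$ sum to $2\eta\gamma H/(4+\gamma)$. One of them is therefore at least $\eta H/9$, which has the order claimed in this case.

Let the template data $\mathcal D$ use $\tilde\nu$, with $\mu_0=1/2$ and $\mu_\pm=1/2\pm\eta$, for both actions. Then continue at Step 6, with $\varphi$ equal to the identity.

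**Step 3: the remaining case.** Now $H\theta\ge6$ and $n\theta>24$. Set

$$m=\lfloor H\theta/6\rfloor,\qquad q=mp,\qquad v=\lceil2nq\rceil,\qquad\eta=\min\Big\{\frac1{32m},\sqrt{\frac{HL}{6n}}\Big\}.$$

Then $p\le q\le\theta/24$ and $v\le n\theta/8$.

The inner states are $(j,w,i)\in\mathbb Z_{16m}\times\{-1,0,1\}\times\{1,\dots,v\}$. The $v$ states sharing $(j,w)$ form a *cell*. Let $\phi(j)$ be the cyclic distance from $j$ to zero. In $M_\omega$:

- State $(j,w,i)$ has *level* $j+\omega w$ and parameter $\mu=1/2+\eta\phi(j+\omega w)\in[1/2,3/4]$.
- Action $a$ has *direction* $\omega a$ if $w=0$, and direction $a$ otherwise.
- A move adds the direction to the level and lands uniformly on the $3v$ states of the new level.

Each transition has at most $3v+3\le n\theta/2$ outcomes. If $b\ge n\theta/2$, take the true transitions as intents. Otherwise $\epsilon\ge\theta/2\ge p+q$, and we take the deterministic intent of staying in place.

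**Step 4: every policy is poor in one component.** Fix a stationary policy and start uniformly on level $4m$. Ignoring termination, the levels after successive moves form a Markov chain $J_t$. The Bellman equation gives the average value

$$\kappa\sum_{t\ge0}\beta^t\,\mathbb E\big[\tfrac12+\eta\phi(J_t)\big],\qquad\kappa=\frac{H}{m+1+4/\gamma},\qquad\beta=\frac{m}{m+1+4/\gamma}.$$

Here $\kappa\ge H/(10m)$ and $\beta^{4m}\ge e^{-36}$.

Let $d_j^\omega$ be the probability that this chain steps down from level $j$. Cell $(j,0)$ is one third of that level in both components, and its directions are reversed between them. Hence $d_j^++d_j^-\ge1/3$. Choose $\omega$ so that

$$\sum_{j=4m}^{5m-1}d_j^\omega\ge m/6.$$

Draw in advance the direction of the first departure from each of these $m$ levels. Let $Y\le m$ count the downward ones, so that $\mathbb EY\ge m/6$. Let $D_t$ count the downward steps among the first $t$ moves.

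For $3m\le t<4m$, we have $J_t=4m+t-2D_t$, and we claim that $D_t\ge Y$. If $J_t\ge5m$, the chain has departed from all $m$ levels, which gives the claim. Otherwise $D_t>m\ge Y$.

Compare with a policy that increases $\phi$ whenever possible, and call its chain $J_t^*$. Every move changes $\phi$ by exactly one. Thus $\phi(J_t)$ has the parity of $t$ and is at most $\min\{4m+t,8m\}$. The value $\phi(J_t^*)$ is the largest such integer, so $\phi(J_t^*)\ge\phi(J_t)$ at all times. For $3m\le t<4m$, the difference is $2D_t$. Therefore

$$\operatorname{Loss}\ge\kappa\eta\beta^{4m}m^2/3\ge c\,\eta Hm,$$

which has the claimed order.

**Step 5: data that conceal $\omega$.** Define the template $\mathcal D$ as follows. At pair $((j,w,i),a)$, draw the kinds from (6) with

$$\mu_0=\tfrac12+\eta\phi(j),\qquad\mu_\pm=\tfrac12+\eta\phi(j\pm w).$$

The *target cell* of this pair is $(j,a)$ if $w=0$, and $(j+a,w)$ otherwise. In both components, this cell lies in the level to which the action actually moves.

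Give the moves independent uniform labels from $\{1,\dots,3v\}$. Send the moves bearing the $t$-th distinct label to the $t$-th state of the target cell. This is possible because there are at most $v$ moves. The law of $\mathcal D$ does not depend on $\omega$.

Let $\varphi$ permute each level of $M_\omega$ uniformly and independently, renaming actions so that directions are preserved. Then $\varphi M_\omega=M_\omega$. We claim that each sample in $\varphi\mathcal D$ has law at most $\Lambda P_z^{\otimes n}$.

To check this, condition on the permutation of the level containing $z$. This fixes which template sample is sent to $z$. By (6), the law of its kinds is at most $\Lambda$ times the true law. The destination level is permuted independently and uniformly. Given the kinds, the destinations have the equality pattern of independent uniform draws, so after this permutation they are independent and uniform. The claim follows.

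**Step 6: planting.** A component has $N_0\le4(1+nH\theta^2)$ pairs. Take $K=\lfloor N/N_0\rfloor$ components, and add absorbing states to obtain exactly $N$ pairs. If the constant in the hypothesis on $N$ is large enough, then

$$K\ge\sqrt N/2\ge3\delta\Lambda.$$

Independently for each component, draw a uniform sign $\omega$ and a uniform relabeling $\psi$. A relabeling permutes the inner states and may swap the two actions at each of them. Use $\psi M_\omega$ as the component and the law of $\psi\varphi\mathcal D$ as its planted law. For every fixed choice of signs and relabelings, Lemma 5 with $\tau=3\delta$ gives admissible data.

Condition on a particular component being planted. There, $\chi=\psi\varphi$ is uniform and independent of $(\omega,\mathcal D)$. The component is $\chi M_\omega$, and its data are $\chi\mathcal D$. The planner's remaining inputs are independent of these variables. Its policy on this component, pulled back through $\chi$, is therefore independent of $\omega$.

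By Step 2 or Step 4, this policy has the claimed loss with conditional probability at least $1/2$. The overall probability is at least $3\delta/2$. Some fixed choice of signs and relabelings attains at least this average. ∎

#### A.3.2 Proof of Theorem 4

**The MDP.** Take inner states $\{-1,1\}\times\{1,\dots,k\}$ and an absorbing pit with reward zero. Call the first coordinate the *side*. Put

$$p=\frac1{4H},\qquad q=\frac{k}{4n}\in[p,1/4],\qquad\eta=\frac14\sqrt{\frac{H\ell}{n}},\qquad d=\min\Big\{1,\frac{q\eta H}{200}\Big\}.$$

Each inner state has a good action with reward $1$ and a bad action with reward $1-d$. Their transitions are identical. They enter the pit with probability $p$, move to a uniformly chosen other inner state with probability $q$, and otherwise stay. Let $\nu$ be the true law of $n$ kinds.

**The data.** For $w=\pm1$, define $\nu_w$ by changing the pit probability to $p(1-w\eta)$ and keeping $q$ fixed. Under $\nu_w$, the ratio $\nu_w/\nu$ has mean at most $e^{2np\eta^2}=e^{\ell/32}$.

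Write $\hat p_w$ and $\hat q_w$ for the frequencies of pit transitions and moves. Condition $\nu_w$ on

$$\nu_w/\nu\le4e^{\ell/32},\qquad|\hat p_w-p(1-w\eta)|\le p\eta/2,\qquad|\hat q_w-q|\le q/2.$$

By the Markov and Chebyshev inequalities, these conditions fail with total probability at most $1/4+512/\ell+16/\ell$. This is at most $1/2$ when $\delta$ is small enough. The conditioned law is then at most $8e^{\ell/32}\nu$. It has at most $3k/8\le k-1$ moves, since $k\ge\ell\ge2$.

Draw one such sequence for each side $w$, and use it at every pair on that side. Send the good action's moves on side $-1$ to side $-1$. Send all other moves to side $+1$. Assign destinations as in Step 5, using labels uniform on $\{1,\dots,2k-1\}$ and omitting the source state.

Finally, permute all inner states uniformly, which leaves the MDP unchanged. Given the preimage of a source state, the other states are permuted uniformly. As in Step 5, each marginal is therefore at most $8e^{\ell/32}P_z^{\otimes n}$. For small $\delta$ we have $16\delta e^{\ell/32}\le1$. Lemma 5 with $K=1$ plants these data with probability $2\delta$.

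**The loss.** On the planted event, undo the permutation. Empirical transition probabilities between sides depend only on the side and the action, so the optimal action values do too. Always taking the good action has empirical value

$$W_w=\frac1{1/H+\gamma\hat p_w}\ge H/2$$

on side $w$. This is optimal on side $+1$, which has no empirical transitions to side $-1$. Since $\hat p_--\hat p_+\ge p\eta$,

$$W_+-W_-=\gamma(\hat p_--\hat p_+)W_+W_-\ge\eta H/32.$$

If the good action were empirically optimal on side $-1$, the optimal value there would be $W_-$. The bad action would then have advantage

$$-d+\gamma\hat q_-(W_+-W_-)\ge-d+q\eta H/128>0,$$

a contradiction. Hence every CE policy takes the bad action throughout side $-1$.

Start the true process on that side. Conditional on survival, its side follows a symmetric chain with switching probability at most $q/(1-p)\le1/2$. At each time, it is therefore on side $-1$ with conditional probability at least $1/2$. The two actions have identical transitions, so

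$$\operatorname{Loss}(\hat\pi)\ge\frac{d/2}{1-\gamma(1-p)}\ge\frac{dH}{4}\ge c\min\left\{H,\ \sqrt{\frac{H^3\ell}{n}}\cdot\frac{Hk}{n}\right\}.\qquad∎$$
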